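# The cost of relaxing the conservative condition in the Method of Moving Asymptotes: sharp rates and nonconvergent iterates on convex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomes-Ruggiero, Sachine and Santos relax the conservative condition of the Method of Moving Asymptotes (MMA) with the forcing sequence $\mu_k=N_k/(k+1)^p$, where $N_k$ is a recent KKT residual and $p=1.1$. We determine the asymptotic cost of this relaxation on convex quadratic programs, with exactly solved subproblems and the published parameter rules. Without relaxation the iterates converge linearly. With it, the worst-case distance to the solution set has order $k^{-p}$, and convergence of the iterates is guaranteed if and only if $p>1$. The worst-case error then has order $k^{1-p}$, which is $k^{-0.1}$ for the published exponent. One specially tuned problem in three variables gives all these lower bounds. On it, for $0<p\le1$ and a suitable starting point, the iterates sweep a segment of solutions forever, although the forcing sequence is summable when $p>1/2$. We also give open sets of strongly convex bound-constrained problems on which no infinite run converges linearly, both with and without spectral updating. Replacing $N_k$ by $N_k^2$ restores linear convergence on all these problems.

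**Keywords:** Method of Moving Asymptotes, relaxed conservative condition, forcing sequence, rate of convergence, counterexample.

**AMS Classification:** 49M37, 65K05, 90C20, 90C30.

## 1 Introduction

This work asks what is lost when the Method of Moving Asymptotes accepts steps that are not conservative. The method addresses the problem

$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ i=1,\dots,m,\qquad x\in X=\prod_{j=1}^n[x_j^{min},x_j^{max}],\tag{1}$$

with $f_0,\dots,f_m$ of class $C^2$.

Svanberg introduced the MMA in 1987 [13]. His version of 2002 [14] accepts a trial point only if no model underestimates its function there. In 2010, Gomes-Ruggiero, Sachine and Santos added a spectral updating of the models [6]. Following Li and Fukushima [8], they also allowed the acceptance test to fail by a summable amount $\mu_k$ [7]. Their convergence theorem concerns the distance to the set of KKT points. Their experiments use $\mu_k=N_k/(k+1)^{1.1}$, where $N_k$ is the smallest of the last three KKT residuals.

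The exponent $1.1$ is there to ensure summability. It is natural to ask whether it also decides if the iterates converge, and how fast. We show that it does. On convex quadratic programs the worst case is as follows, where $X^*$ is the solution set.

| Forcing sequence | Distance to $X^*$ | Iterates |
|---|---|---|
| $0$ or $N_k^2/(k+1)^p$, $p>0$ | linear decay | converge linearly |
| $N_k/(k+1)^p$, $p>1$ | $k^{-p}$ | converge, with error $k^{1-p}$ |
| $N_k/(k+1)^p$, $0<p\le1$ | $k^{-p}$ | may fail to converge |

Upper bounds of this type are familiar. Linear rates under quadratic growth are treated in [5], and nonmonotone tolerances on strongly convex problems in [2]. The closest earlier results are the abstract frameworks of Sun et al. [12], Qiu et al. [11], and Xu, Li and Pong [15]. Under Kurdyka–Łojasiewicz assumptions, they give convergent iterates when the error in the descent inequality is $O(k^{-2p})$ with $p>1$. We claim no novelty for the technique behind our upper bounds.

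Our contribution is the lower bounds. In [12] divergence is produced by adding freely chosen errors to a gradient method. Counterexamples such as those in [3, 10] construct a function around a prescribed geometry. Here the objective is a convex quadratic and the constraint is linear. No errors are added, and the algorithm itself selects every model and every tolerance. To our knowledge, no such lower bound was known for the relaxed MMA.

In our example the iterates oscillate across the solution set and drift along it. A similar picture arises for gradient descent at the edge of stability [1], where the drift is of second order in the amplitude and is caused by a varying Hessian. In our case the Hessian is constant and the drift is of first order. It arises because the inner iterations make the method alternate between two non-proportional metrics, which the convergence theory of [4] excludes.

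The text is organized as follows. Section 2 specifies the method and Section 3 gives the upper bounds. The worst-case problem is analyzed in Section 4. Section 5 treats strongly convex problems, and Section 6 contains closing remarks.

## 2 The MMA with the relaxed conservative condition

Write $t^\pm=\max\{0,\pm t\}$ and $b_j=x_j^{max}-x_j^{min}$. The MMA replaces the constraints by $f_i(x)\le y_i$, $y_i\ge0$, and penalizes $y$. Eliminating $y$ leaves the minimization over $X$ of

$$\Phi=f_0+\sum_{i=1}^mP_i(f_i),\qquad P_i(t)=c_it^++\tfrac12d_i(t^+)^2 .$$

We take $c_i=1000$ and $d_i=1$, as in [7]. Let $\Phi^*$ be the minimum value and $X^*$ the set of minimizers. For a convex problem with multipliers smaller than the $c_i$, the set $X^*$ is the solution set of (1).

Let $\phi_\sigma(s;G,B)=(\sigma^2Gs+Bs^2)/(\sigma^2-s^2)$. The MMA models can be written as

$$g_i(x^{(k)}+s)=f_i(x^{(k)})+\sum_{j=1}^n\phi_{\sigma_j}\big(s_j;\ \partial_jf_i,\ \sigma_j|\partial_jf_i|+\rho_i/2\big),\tag{2}$$

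with derivatives taken at $x^{(k)}$. The coefficient of $\rho_i$ in (2) is $w(s)=\frac12\sum_js_j^2/(\sigma_j^2-s_j^2)$.

The *trial point* $\hat x$ minimizes $M=g_0+\sum_iP_i(g_i)$ over

$$X^{(k)}=\{x\in X:\ |x_j-x_j^{(k)}|\le0.9\sigma_j\text{ for all }j\}.$$

The subproblem also supplies $y_i=g_i(\hat x)^+$ and multipliers $\lambda_i\in\partial P_i(g_i(\hat x))$. The trial point becomes $x^{(k+1)}$ if

$$f_i(\hat x)\le g_i(\hat x)+\mu_k\max\{1,|g_i(\hat x)|\},\qquad i=0,\dots,m.\tag{3}$$

The parameters follow the rules of [7, 14].

**R1 (asymptotes).** For $k=1,2$, set $\sigma_j=b_j/2$. For $k\ge3$, multiply $\sigma_j$ by $0.7$, $1$ or $1.2$ according as $(x_j^{(k)}-x_j^{(k-1)})(x_j^{(k-1)}-x_j^{(k-2)})$ is negative, zero or positive. Then project it onto $[0.01b_j,10b_j]$.

**R2 (first trial).** For $k=1$, set $\rho_i=1$. For $k\ge2$, replace the last $\rho_i$ by $\max\{0.1\rho_i,\underline\rho\}$, where $\underline\rho=10^{-5}$. With *spectral updating*, compute also

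$$\rho_i^*=\frac1n\sum_{j=1}^n\big(\eta_i\sigma_j^2-2\sigma_j|\partial_jf_i|\big).$$

Here $\eta_i$ is the projection onto $[\eta^{min},\eta^{max}]$ of $s^T(\nabla f_i(x^{(k)})-\nabla f_i(x^{(k-1)}))/s^Ts$, with $s=x^{(k)}-x^{(k-1)}$. If $\rho_i^*>0$, use $\max\{\rho_i^*,\underline\rho\}$ instead. This last safeguard is presupposed by the analysis in [7], and it is inactive in the runs we construct.

**R3 (inner iterations).** If (3) fails for $i$, replace $\rho_i$ by $\min\{10\rho_i,\,1.1(\rho_i+\delta_i)\}$, where $\delta_i=(f_i(\hat x)-g_i(\hat x))/w(\hat x-x^{(k)})$. Then solve the new subproblem.

**R4 (forcing sequence).** Let $\mathcal L=f_0+\sum_i\lambda_if_i$, and let $r_k$ be the Euclidean norm of the vector with components

$$(x_j-x_j^{min})(\partial_j\mathcal L)^+,\quad(x_j^{max}-x_j)(\partial_j\mathcal L)^-,\quad(f_i-y_i)^+,\quad\lambda_i(f_i-y_i)^- .$$

These are evaluated at $x^{(k)}$, with $y$ and $\lambda$ from the subproblem that produced it. For $k=1$, take $y_i=f_i^+$ and any $\lambda\ge0$. Omitting indices below $1$, set

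$$N_k=\min\{r_{k-2},r_{k-1},r_k,10^{12}\},\qquad\mu_k=N_k/(k+1)^p.\tag{4}$$

Subproblems are solved exactly, and a run stops only at an exact KKT point.

The function $g_i-\rho_iw$ is convex and tangent to $f_i$ at $x^{(k)}$, and $w(s)\ge\|s\|^2/(2\max_j\sigma_j^2)$. Hence $g_i\ge f_i$ on $X^{(k)}$ once $\rho_i$ exceeds a constant. So the inner loops are finite, and all $\rho_i$ stay in a compact subset of $(0,\infty)$ that does not depend on $x^{(1)}$. In particular, the models and their first two derivatives are uniformly bounded on $X^{(k)}$.

## 3 Upper bounds

In this section we assume that $\Phi$ is convex on $X$ and that, for some $\nu>0$,

$$\Phi(x)-\Phi^*\ge\nu\operatorname{dist}(x,X^*)^2,\qquad x\in X.\tag{5}$$

This covers strongly convex problems with $m=0$. It also covers *convex quadratic programs*, where $f_0$ is a convex quadratic and the other $f_i$ are affine. Indeed, W. Li [9] proved that a convex piecewise quadratic function that attains its minimum on a polyhedron satisfies $\operatorname{dist}(x,X^*)\le C[(\Phi(x)-\Phi^*)+(\Phi(x)-\Phi^*)^{1/2}]$ there. On the compact set $X$ this gives (5).

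**Proposition 1.** *Let $\Phi$ be convex and satisfy (5), and let $p>0$. The following holds with or without spectral updating.*

*(a) Under (4), the quantities $\operatorname{dist}(x^{(k)},X^*)$, $\|x^{(k+1)}-x^{(k)}\|$ and $r_{k+1}$ are $O(k^{-p})$, uniformly in $x^{(1)}$. If $p>1$, the iterates converge to some $x^*\in X^*$, and $\|x^{(k)}-x^*\|=O(k^{1-p})$.*

*(b) If instead $\mu_k=0$ or $\mu_k=N_k^2/(k+1)^p$, the iterates converge R-linearly to a point of $X^*$.*

**Proof:** Put $\Delta_k=\|x^{(k+1)}-x^{(k)}\|$ and $F_k=\Phi(x^{(k)})-\Phi^*$. Let $M_k$ be the accepted model $M$. It is strongly convex with a uniform modulus, say $8\nu'$, and $|M_k(x)-\Phi(x)|\le C\|x-x^{(k)}\|^2$ on $X^{(k)}$. Therefore

$$M_k(x^{(k+1)})-\Phi^*\le F_k-4\nu'\Delta_k^2.$$

Let $\bar x$ be the projection of $x^{(k)}$ onto $X^*$. For $0<\tau\le0.009$, the point $x^{(k)}+\tau(\bar x-x^{(k)})$ lies in $X^{(k)}$. For a small fixed $\tau$, convexity and (5) give

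$$M_k(x^{(k+1)})-\Phi^*\le(1-\tau+C\tau^2/\nu)F_k\le(1-\tau/2)F_k.$$

The $P_i$ are nondecreasing and locally Lipschitz, so (3) implies $\Phi(x^{(k+1)})\le M_k(x^{(k+1)})+C\mu_k$. Averaging the two estimates, we obtain

$$F_{k+1}+2\nu'\Delta_k^2\le(1-\tau/4)F_k+C\mu_k.\tag{6}$$

Next, $r_k\le C\Delta_{k-1}$ for $k\ge2$. To see this, suppose first that $\Delta_{k-1}<0.009\min_jb_j$. The move limits were then inactive, so the residual formed with the accepted models vanishes at $x^{(k)}$. The multipliers are bounded, and the values and gradients of these models at $x^{(k)}$ differ from those of the $f_i$ by $O(\Delta_{k-1})$. For larger $\Delta_{k-1}$ the claim holds because $r_k$ is bounded.

Under (4), the last term of (6) is therefore at most $\nu'\Delta_{k-1}^2+C'k^{-2p}$. Thus $E_k=F_k+2\nu'\Delta_{k-1}^2$ satisfies

$$E_{k+1}\le(1-\tau/4)E_k+C'k^{-2p},$$

and $E_k=O(k^{-2p})$. Part (a) follows from (5) and by summing the steps. In case (b), the same recursion holds with $C'=0$ for large $k$. ■

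In case (a) we have $\mu_k=O(k^{-2p})$. The summability required in [7] thus holds for every $p>1/2$.

## 4 Theoretical analysis of the worst case

We write $a_k\asymp a_k'$ if $a_k/a_k'$ stays between two positive constants.

**Theorem 1.** *Given $\eta^{max}$, there is a convex quadratic program with $n=3$, $m=1$ and $X=[-1,1]^3$ that has the following property. For every $p>0$ there is a feasible starting point from which R1–R4, with or without spectral updating, generate an infinite sequence with $\operatorname{dist}(x^{(k)},X^*)\asymp k^{-p}$. Moreover:*

*(a) if $p\le1$, the limit points of this sequence fill a segment of positive length;*

*(b) if $p>1$, its limit $x^*$ satisfies $0<\limsup_kk^{p-1}\|x^{(k)}-x^*\|<\infty$.*

The proof rests on four lemmas.

### 4.1 The problem and its subproblems

We use the coordinates

$$u=x_1+2(x_2-x_3),\qquad t=x_2+x_3,\qquad z=(x_2-x_3)/2,$$

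so that $x=(u-4z,\ z+t/2,\ -z+t/2)$. For positive constants $K$, $R$ and $\Gamma$, to be chosen below, let

$$f_0=\Gamma+\tfrac K2u^2-Rt,\qquad f_1=Rt.\tag{7}$$

Then $X^*=\{u=t=0,\ |z|\le1/4\}$, and the multiplier is $1$. The coordinate $z$ gives the position along $X^*$. Put

$$\zeta=\operatorname{sign}(u)\,z,\qquad\kappa(\zeta)=(9+8\zeta+24\zeta^2)^{1/2},\qquad\psi=\log\kappa.$$

On $[-\frac1{20},\frac1{20}]$ we have $8.66\le\kappa^2\le9.46$, and hence

$$\tfrac14\le\psi'\le1,\qquad\max\psi-\min\psi<0.045.\tag{8}$$

A subproblem with $\sigma_1=\sigma_2=\sigma_3=\sigma$ is described by a triple $\pi=(\sigma,\rho_0,\rho_1)$. With $\rho=\rho_0+\rho_1$, define the following functions of $\pi$:

$$a=\frac{K\sigma^2}\rho,\qquad e=\frac{2K\sigma^2}{4R\sigma+\rho},\qquad D=a+4e,\qquad\alpha=\frac{2K^2\sigma^3}{\rho^2},$$

$$V=\frac K2D^2-\frac{\rho_0a^2/2+(2R\sigma+\rho_0)e^2}{\sigma^2}.$$

The first lemma describes one trial step near $X^*$.

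**Lemma 1.** *Let $\Pi$ be a finite set of triples with $D\ne1$. There are $C_0,\varepsilon_0>0$ with the following property. Suppose that $\pi\in\Pi$ and that the current point satisfies $|z|\le\frac1{20}$, $0<|u|\le\varepsilon_0$ and $|t|\le C_0u^2$. Then the trial point $\hat x=x+s$ has $y=0$, $\lambda=1+O(u^2)$, and*

$$s=-u\,(a,e,-e)+O(u^2),\qquad\hat u=u\big(1-D+\alpha|u|+O(u^2)\big),\qquad|\hat t|\le C_0\hat u^2,\tag{9}$$

$$f_0(\hat x)-g_0(\hat x)=Vu^2+O(|u|^3),\qquad g_0(\hat x)=\Gamma+O(u^2).\tag{10}$$

*The residual of R4 at $\hat x$ is $K|\hat u|\,\kappa(\hat\zeta)+O(u^2)$.*

**Proof:** We have $\nabla f_0=(Ku,\,2Ku-R,\,-2Ku-R)$ and $\nabla f_1=(0,R,R)$. For small $u$, the function $g_0+\lambda g_1$ equals $\sum_j\phi_\sigma(s_j;G_j,B_j)$ up to a constant. With $\omega=|u|$, the coefficients are

$$G_1=Ku,\qquad G_{2,3}=\pm2Ku+(\lambda-1)R,$$

$$B_1=\sigma K\omega+\tfrac12(\rho_0+\lambda\rho_1),\qquad B_{2,3}=\sigma\big((1+\lambda)R\mp2Ku\big)+\tfrac12(\rho_0+\lambda\rho_1).$$

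Consider the equations $\phi_\sigma'(s_j;G_j,B_j)=0$ for $j=1,2,3$, together with $g_1(x+s)=0$. Treat $u$, $\omega$ and $t$ as independent parameters. The system is analytic and does not involve $z$. For $u=t=0$ it is solved by $s=0$, $\lambda=1$. There, its Jacobian in $(s,\lambda)$ is the positive matrix $\operatorname{diag}(2B_j/\sigma^2)$ bordered by $\nabla f_1\neq0$, which is nonsingular.

The implicit function theorem gives a locally unique analytic solution. For small parameters the bounds are inactive and $0<\lambda<c_1$. So at $\omega=|u|$ this is the solution of the strictly convex subproblem, and $y=0$.

The system is invariant under $(u,s_1,s_2,s_3)\mapsto(-u,-s_1,s_3,s_2)$. Thus $s_2+s_3$ and $\lambda-1$ are even in $u$, and both are $O(u^2+|t|)$. Likewise $s_1$ and $s_2-s_3$ are odd in $u$. Differentiating the system with respect to $u$ at $u=t=0$ gives

$$s_1=-u\Big(\frac{K\sigma^2}{\rho+2\sigma K\omega}+O(u^2+|t|)\Big),\qquad\frac{s_2-s_3}2=-u\big(e+O(u^2+|t|)\big).$$

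This proves the first two relations in (9).

Since $g_1(\hat x)=0$ and $g_1(\hat x)-f_1(\hat x)=O(\|s\|^2)$, we have $|\hat t|\le C_1(u^2+t^2)$ with $C_1$ independent of $C_0$. Take $C_0=4C_1/\min_\Pi(1-D)^2$, and then $\varepsilon_0$ small. This gives the third relation in (9).

By (2),

$$f_0(\hat x)-g_0(\hat x)=\frac K2(\hat u-u)^2-\sum_j\frac{\partial_jf_0\,s_j^3+(\sigma|\partial_jf_0|+\rho_0/2)s_j^2}{\sigma^2-s_j^2},$$

and (10) follows from (9).

Finally, $\nabla\mathcal L(\hat x)=K\hat u\,(1,2,-2)+O(u^2)$ and $f_1(\hat x)=O(u^2)$. Up to $O(u^2)$, the nonzero components of the residual are $K|\hat u|$ times $1-4\hat\zeta$, $2(1+\hat\zeta)$ and $2(1+\hat\zeta)$. The squares of these three numbers add up to $\kappa(\hat\zeta)^2$. ■

### 4.2 Choice of the constants

Let $\underline\sigma=0.02$, the lower bound in R1. Call a step *long* (L) if it uses $\pi_L=(\underline\sigma,\underline\rho,\underline\rho)$, and *short* (S) if it uses $\pi_S=(\underline\sigma,10\underline\rho,\underline\rho)$. The subscripts $L$ and $S$ refer to these triples.

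The ratio $\theta=D_L/D_S$ does not depend on $K$. Given $R$, choose $K$ so that $D_L=1+\theta$. Then

$$1-D_L=-\theta,\qquad1-D_S=-1/\theta.\tag{11}$$

A long step followed by a short one therefore restores $u$ to first order. The remaining effect of this pair is governed by

$$\gamma=\theta e_S-e_L,\qquad\beta=\alpha_L/\theta+\theta^2\alpha_S,\qquad h=\gamma/\beta.$$

Put also $\bar\delta=2\underline\sigma^2V_L/(a_L^2+2e_L^2)$.

For the initial phase, let $\pi_k$ be the triple with $\rho_0=\rho_1=\max\{10^{1-k},\underline\rho\}$, with $\sigma=1$ for $k\le2$ and $\sigma=\max\{1.2\cdot0.7^{k-3},\underline\sigma\}$ for $k\ge3$. Note that $\pi_k=\pi_L$ for $k\ge15$.

**Lemma 2.** *For all sufficiently large $R$,*

$$5<\theta<6,\qquad V_L>3\theta^2V_S>0,\qquad\bar\delta>10\underline\rho,\qquad0<h\le\tfrac1{250}.$$

*Moreover, $D(\pi_1)<1<D(\pi_k)$ for all $k\ge2$.*

**Proof:** Let $R\to\infty$. Then $\theta\to11/2$ and $K\underline\sigma^2\to13\underline\rho$, that is, $K\to0.325$. For each fixed triple, $e=O(1/R)$, so $D-a\to0$ and $V-D^2(K\sigma^2-\rho_0)/(2\sigma^2)\to0$. Hence $V_S$ has a positive limit, and

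$$\frac{V_L}{\theta^2V_S}\to\frac{13-1}{13-10}=4,\qquad\bar\delta\to12\underline\rho.$$

Since $e_S/e_L\to1$, the number $\gamma$ is eventually positive and tends to zero, while $\beta$ has a positive limit.

Finally, $D(\pi_1)\to0.1625$ and $D(\pi_2)\to1.625$, and the limits for $k=3,4,5$ exceed $20$. For $k\ge6$ we have $D(\pi_k)\ge D_L$, because $D$ increases with $\sigma$. ■

Fix such an $R$ with $R>\eta^{max}$, and set

$$\Gamma=\max\{2,\ 5\theta^3V_L/(K\gamma)\}.\tag{12}$$

Problem (7) is now fixed, independently of $p$. The additive constant $\Gamma$ acts only through the factor $\max\{1,|g_0|\}$ in (3). We apply Lemma 1 with $\Pi=\{\pi_1,\dots,\pi_{14},\pi_L,\pi_S\}$.

### 4.3 The steps selected by the algorithm

Let $u_k,z_k,\zeta_k$ refer to $x^{(k)}$, and put $\omega_k=|u_k|$. Step $k$ leads from $x^{(k)}$ to $x^{(k+1)}$. As long as Lemma 1 applies, the rules act as follows.

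* Since $\sigma\le1.2$, we have $\rho_i^*\le\eta^{max}\sigma^2-\frac43\sigma R<0$ for $i=0,1$. So R2 never uses the spectral value.
* The function $f_1$ is affine and $g_1$ is convex, so (3) always holds for $i=1$.
* By (9), each product tested by R1 at iteration $k$ has the sign of $u_{k-1}u_{k-2}$. So the $\sigma_j$ remain equal. Their factor is $0.7$ if step $k-2$ had $D>1$, and $1.2$ otherwise.

Consequently, iteration $k$ starts with $\pi_k$ if all earlier first trials were accepted. From $k=15$ on, every iteration starts with $\pi_L$ as long as the accepted steps are long or short. If the long trial is rejected, then $\delta_0=\bar\delta+O(\omega_k)>10\underline\rho$, and R3 makes the second trial short.

Fix $p>0$. The starting point will depend on a large integer $T$. From now on, $o(1)$ denotes quantities that tend to zero as $T\to\infty$, uniformly in the iteration index. Implied constants do not depend on $T$. Define

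$$q_k=\frac{V_L\,\omega_k(k+1)^p}{\Gamma K\kappa(\zeta_k)},\qquad Q_k=\frac{V_L\,\omega_k^2}{\Gamma\mu_k}.$$

Suppose that $\omega_k=o(1)$ and that iteration $k$ starts with $\pi_L$. Lemma 1 gives

$$Q_k=q_k\,\frac{r_k}{N_k}\,(1+o(1)).\tag{13}$$

By (10) and Lemma 2, the test (3) then reduces to the following rule.

> **(A)** The long trial is accepted if and only if $Q_k(1+o(1))\le1$. If it is rejected and $Q_k\le2\theta^2$, the short trial is accepted.

Call $k$ a *trough* if step $k-1$ is short. The next lemma leads the method to a first trough.

**Lemma 3.** *For large $T$ there is a point $x^{(1)}=(u_1,0,0)$ such that the first trial is accepted for all $k<T$ and step $T$ is short. Moreover, $z_{T+1}=o(1)$ and $q_{T+1}=\theta^{-5/2}+o(1)$.*

**Proof:** Let $\Theta_k=\prod_{j<k}|1-D(\pi_j)|$, and define $u_1>0$ by

$$\frac{V_L\Theta_Tu_1(T+1)^p}{3\Gamma K}=\theta^{-3/2}.$$

Since $\Theta_k$ eventually grows geometrically, $\sum_{k\le T}\Theta_ku_1=O(T^{-p})$. As long as first trials are accepted, induction with (9) therefore gives $\omega_k=\Theta_ku_1(1+o(1))$ and $z_k=o(1)$ for $k\le T$.

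The first coordinate alone gives $r_1\ge Ku_1$, whatever the initial multiplier. So for $k\le16$ we have $\mu_k\ge cu_1$ with a constant $c>0$, while the violation in (10) is $O(u_1^2)$. These trials are accepted.

For $17\le k\le T$, we have $N_k=r_{k-2}=\theta^{-2}r_k(1+o(1))$. By (13), $Q_k\le\theta^{-1/2}+o(1)$ for $k<T$, and $Q_T=\theta^{1/2}+o(1)$. Rule (A) and (11) complete the proof. ■

The steps between two consecutive troughs form a *block*. Only three blocks can occur.

**Lemma 4.** *Let $k>T$ be a trough reached by long and short steps from $x^{(T)}$, with $\theta^{-3}\le q_k\le2$ and $|z_k|\le\frac1{25}$. For large $T$, the next block is LS, S or LLS, and the next trough $k'$ satisfies $\theta^{-3}\le q_{k'}\le2$.*

*(i) The block LS occurs only if $\theta^{-2}-o(1)\le q_k\le1+o(1)$. It preserves the sign of $u$, and*

$$\zeta_{k'}-\zeta_k=\gamma\,\omega_k(1+o(1)),\qquad\log\frac{\omega_{k'}}{\omega_k}=-\beta\,\omega_k(1+o(1)).\tag{14}$$

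*(ii) The block S occurs only if $q_k\ge1-o(1)$, and LLS only if $q_k\le\theta^{-2}+o(1)$. They multiply $\omega$ by $\theta^{-1}+o(1)$ and $\theta+o(1)$, respectively. Both reverse the sign of $u$, and $\zeta_{k'}=-\zeta_k+o(1)$.*

**Proof:** The bound on $q_k$ gives $\omega_k=O(k^{-p})=o(1)$. Step $k-1$ was short, so $r_{k-1}>r_k$ by (8) and (11). The ratio $r_{k-2}/r_k$ is $1+o(1)$ or $\theta^2+o(1)$, according as step $k-2$ was long or short. Hence, after $j\in\{0,1,2\}$ consecutive long steps from $k$,

$$N_{k+j}=r_k(1+o(1)),\qquad Q_{k+j}=\theta^{2j}q_k(1+o(1)).$$

We now apply (A).

* If the long trial at $k$ is rejected, then $q_k\ge1-o(1)$. The short trial is accepted, since $Q_k\le2+o(1)$.
* Otherwise $q_k\le1+o(1)$. If the long trial at $k+1$ is rejected, then $q_k\ge\theta^{-2}-o(1)$. The short trial is accepted, since $Q_{k+1}\le\theta^2+o(1)$.
* Otherwise $q_k\le\theta^{-2}+o(1)$, so that $\theta-o(1)\le Q_{k+2}\le\theta^2+o(1)$. Step $k+2$ is then short.

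Part (ii) follows from (9) and (11). In a block LS, (9) gives

$$\omega_{k+1}=\omega_k\big(\theta-\alpha_L\omega_k+O(\omega_k^2)\big),\qquad\omega_{k+2}=\omega_{k+1}\big(\theta^{-1}-\alpha_S\omega_{k+1}+O(\omega_k^2)\big),$$

and $z_{k+2}-z_k=(\theta e_S-e_L)u_k+O(\omega_k^2)$. This proves (14).

Finally, LS multiplies $q$ by $1+o(1)$. By (8), the blocks S and LLS change $\log q$ by $-\log\theta$ and $\log\theta$, with an error below $0.05$. In all three cases $q_{k'}\in[\theta^{-3},2]$. ■

A maximal string of LS blocks will be called a *leg*. Along a leg, the troughs move along $X^*$ in one direction.

By Lemma 3, the first block after $T$ is LLS. The first leg then starts with $z=o(1)$ and $q=\theta^{-3/2}+o(1)$. By Lemma 4, a leg can end only with $q=1+o(1)$ and a block S, or with $q=\theta^{-2}+o(1)$ and a block LLS. In both cases the next trough satisfies

$$|\log(\theta q)|\le0.05,\tag{15}$$

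so a new leg starts there, in the opposite direction. As long as $|z|\le\frac1{25}$ at the troughs, this description continues and $\omega_k\asymp k^{-p}$.

### 4.4 The drift along the solution set

It remains to keep $z$ in this range and to measure the legs.

**Proof of Theorem 1:** Take the starting point of Lemma 3, with $T$ large. We show in both cases that $|z|\le\frac1{25}$ at all troughs. The run is then infinite and $\omega_k\asymp k^{-p}$. Since $\omega_k\le3\operatorname{dist}(x^{(k)},X^*)$, Proposition 1 gives $\operatorname{dist}(x^{(k)},X^*)\asymp k^{-p}$.

*Case $p>1$.* The total variation of $z$ after iteration $T$ is $O(\sum_{k\ge T}k^{-p})=o(1)$, so Lemma 4 applies forever.

Each leg starts with $\log q$ at distance at least $0.7$ from both thresholds $0$ and $-2\log\theta$. By (14), a block LS at $k$ changes $\log q$ by $O(1/k)$. So a leg that starts at $k$ contains at least $ck$ blocks, for a constant $c>0$. By (14) again, its first $\lceil ck\rceil$ blocks move $z$ by at least $c'k^{1-p}$, with $c'>0$. If there is a last, infinite leg, the same estimate holds from each of its troughs.

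Thus, for infinitely many $k$, there is $k'>k$ with $\|x^{(k')}-x^{(k)}\|\ge c'k^{1-p}$. One of these two points is at distance at least $\frac12c'k^{1-p}$ from $x^*$. Together with Proposition 1, this proves (b).

*Case $p\le1$.* At a trough, $q_k\ge\theta^{-3}$ and $\kappa>2$, so (12) gives $\omega_k\ge10/(\gamma(k+1))$. Hence

$$p\log\frac{k+3}{k+1}\le\frac2{k+1}\le\frac h5\,\beta\omega_k.\tag{16}$$

In a block LS, $\psi(\zeta)$ increases. By (14) and (16), $\log q$ therefore decreases by at least $\beta\omega_k/2$.

Let $W$ be the sum of the $\omega_k$ over the blocks of an initial part of a leg. By (15) and Lemma 4(i),

$$\beta W\le2(\log\theta+0.05)+o(1)<3.8.\tag{17}$$

The same bound holds for the first leg, which starts with a smaller $q$. So $z$ moves by less than $4h$ along any such part.

Suppose that a leg starts with $|z|\le6h$. It then stays in $|z|\le10h\le\frac1{25}$, and Lemma 4 applies throughout. The leg is finite by (17), because $\sum k^{-p}=\infty$. Since $q$ decreases, the leg ends with $q=\theta^{-2}+o(1)$ and a block LLS.

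Let $k_i$ be the trough at which leg $i=0,1,\dots$ ends. Let $W_i$ be the full sum for that leg, and put $\xi_i=\zeta_{k_i}$ and $\xi^*=\frac h2\log\theta<0.9h$. We claim that every leg ends and that

$$|\xi_i-\xi^*|\le4h.\tag{18}$$

This holds for $i=0$, since the first leg starts at $z=o(1)$ and $\zeta$ increases along it.

Assume (18) for $i-1$. Leg $i$ starts at $\zeta=-\xi_{i-1}+o(1)$, hence with $|z|\le6h$, so it ends. Its initial amplitude is $\theta\omega_{k_{i-1}}(1+o(1))$. Summing (14) over the leg gives

$$\xi_i+\xi_{i-1}=\gamma W_i+o(1),\qquad\beta W_i=\log\theta+\log\frac{\omega_{k_{i-1}}}{\omega_{k_i}}+o(1).$$

Since $q_{k_i}/q_{k_{i-1}}=1+o(1)$, the definition of $q$ gives

$$\log\frac{\omega_{k_{i-1}}}{\omega_{k_i}}=\psi(\xi_{i-1})-\psi(\xi_i)+p\log\frac{k_i+1}{k_{i-1}+1}+o(1).$$

By (16) and (17), the term containing $p$ lies in $[0,\frac45h+o(1)]$. Consequently, for large $T$,

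$$\xi_i+\xi_{i-1}=h\big[\log\theta+\psi(\xi_{i-1})-\psi(\xi_i)\big]+\epsilon_i,\qquad|\epsilon_i|\le h^2.\tag{19}$$

By the mean value theorem and (8), there are $\psi_1,\psi_2\in[\frac14,1]$ such that

$$(1+h\psi_1)(\xi_i-\xi^*)=-(1-h\psi_2)(\xi_{i-1}-\xi^*)+\epsilon_i.$$

Therefore $|\xi_i-\xi^*|\le(4h+h^2)/(1+h/4)=4h$, which proves (18).

There are thus infinitely many legs. The signs of $u_{k_i}$ alternate, so (19) gives

$$|z_{k_i}-z_{k_{i-1}}|=\xi_i+\xi_{i-1}\ge h(\log5-0.045)-h^2>h.$$

Since $z_{k+1}-z_k\to0$, the limit points of $\{z_k\}$ form an interval of length at least $h$. The coordinates $u$ and $t$ tend to zero, and (a) follows. ■

For $1/2<p\le1$, this run satisfies the summability hypothesis of [7]. The conclusion of [7, Theorem 1] therefore cannot be strengthened to convergence of the iterates, even for convex quadratic programs.

## 5 Strongly convex problems

Problem (7) is tuned by (11), and the spectral value is never used on it. The loss of linear convergence depends on neither feature.

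**Theorem 2.** *Let $m=0$ and $p>0$, and apply R1–R4. Let $f_0$ be strongly convex, with a minimizer $x^*$ on $X$ at which strict complementarity holds. Assume that the set $J$ of free variables at $x^*$ is nonempty, and let $A=(\nabla^2f_0(x^*))_{JJ}$.*

*(a) Without spectral updating, suppose that $A-\operatorname{diag}(0.2/b_j^2)_{j\in J}$ is positive definite. Then every infinite run satisfies $0<\limsup_kk^p\|x^{(k)}-x^*\|<\infty$.*

*(b) With spectral updating, suppose that $\eta^{min}<1<\eta^{max}$, that $X=[-10^4,10^4]\times[1,2]^2$, and that $f_0$ is sufficiently close to $\frac12\|x\|^2$ in $C^2(X)$. Then every infinite run eventually uses the spectral value in every iteration, and $\|x^{(k)}-x^*\|\asymp k^{-p}$. The run from $x^*+(\varepsilon,0,0)$ is infinite for all small $\varepsilon\ne0$.*

**Proof:** Put $\varepsilon_k=\|x^{(k)}-x^*\|$. Proposition 1 gives $\varepsilon_k=O(k^{-p})$.

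The subproblem is separable and has bounded curvature. By strict complementarity, the variables outside $J$ therefore sit at their bounds in all late iterates and trial points. On $J$, formula (2) shows that a trial step is

$$s=-(I+o(1))H^{-1}\nabla_Jf_0(x^{(k)}),\qquad H=\operatorname{diag}(\rho_0/\sigma_j^2)_{j\in J},\tag{20}$$

where now $o(1)\to0$ as $\varepsilon_k\to0$. Thus $\|s\|\le C\varepsilon_k$, $\varepsilon_{k+1}\le C\varepsilon_k$ and $r_k\asymp\varepsilon_k$. It follows that $N_k\ge c\,\varepsilon_k$ for some $c>0$.

A rejection requires $\mu_k<f_0(\hat x)-g_0(\hat x)\le C\varepsilon_k^2$. Hence there is $c'>0$ such that

$$\varepsilon_k\ge c'k^{-p}\quad\text{at every late iteration with a rejection.}\tag{21}$$

(a) Suppose that there are only finitely many rejections. Then eventually $\rho_0=\underline\rho$, so that $H_{jj}\le10^{-5}/(0.01b_j)^2=0.1/b_j^2$. By (20),

$$f_0(x^{(k+1)})-f_0(x^{(k)})=\tfrac12s^T(A-2H)s+o(\|s\|^2)>0$$

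for all large $k$. This contradicts convergence to the minimizer. So there are infinitely many rejections, and (21) proves (a).

(b) Here $J=\{1\}$, and the numbers $A$, $\partial_2f_0(x^*)$ and $\partial_3f_0(x^*)$ are close to $1$. Late steps change only $x_1$, so $\eta_0\to A$. By R1, $\sigma_1\ge200$ and $\sigma_2,\sigma_3\le10$. Eventually, therefore,

$$0.32\le\rho_0^*/(A\sigma_1^2)\le0.35,$$

and the spectral value is used. By (20), the first trial multiplies $x_1-x_1^*$ by a factor below $-1.8$.

If this trial is rejected, then $\rho_0+\delta_0=A\sigma_1^2(1+o(1))$, and R3 gives $H=1.1A+o(1)$. The second trial is then conservative, and its factor is $\frac1{11}+o(1)$.

Since $\varepsilon_k\to0$, there are infinitely many rejections. For large $k$, let $k'<k$ be the last one. Then (21) gives $\varepsilon_k\ge\varepsilon_{k'}/12\ge c'k^{-p}/12$.

Finally, start at $x^*+(\varepsilon,0,0)$ with $\varepsilon\neq0$ small. The first trial is accepted, because $\mu_1\ge c|\varepsilon|$ while the violation is $O(\varepsilon^2)$. Its factor is close to $1-10^8A\ne0$. By induction and Proposition 1, $\varepsilon_k\le\min\{C^k|\varepsilon|,\,Ck^{-p}\}$, which is uniformly small. The factors found above thus apply for all $k\ge2$. None of them is zero, so the run is infinite. ■

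## 6 Conclusions

On convex quadratic programs, the exponent of the forcing sequence fixes the worst-case behaviour of the relaxed MMA. Summability holds as soon as $p>1/2$, but convergence of the iterates is guaranteed only for $p>1$. With the published value $p=1.1$, the worst-case error is of order $k^{-0.1}$, on a problem where the conservative method converges linearly.

These results are asymptotic, and they do not conflict with the savings reported in [7] at a fixed stopping tolerance. We have not shown that the drift of Theorem 1 survives a perturbation of (11). The loss of linear convergence in Theorem 2, on the other hand, holds on open sets of problems.

The cause of this loss is a mismatch of orders. Near a solution, the violation of the conservative condition is quadratic in the step, whereas $N_k$ is linear in it. Using $N_k^2$ removes the mismatch and restores linear convergence under the hypotheses of Proposition 1. Whether this choice keeps the practical savings remains to be tested numerically.

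## References

[1] S. Arora, Z. Li and A. Panigrahi, *Understanding gradient descent on the edge of stability in deep learning*, Proceedings of the 39th International Conference on Machine Learning, 2022.

[2] S. Bellavia, N. Krklec Jerinkić and G. Malaspina, *Subsampled nonmonotone spectral gradient methods*, arXiv:1812.06822.

[3] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., **195** (2022), 553–603.

[4] P.L. Combettes and B.C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., **78** (2013), 17–31.

[5] D. Drusvyatskiy and A.S. Lewis, *Error bounds, quadratic growth, and linear convergence of proximal methods*, Math. Oper. Res., **43** (2018), 919–948.

[6] M.A. Gomes-Ruggiero, M. Sachine and S.A. Santos, *A spectral updating for the method of moving asymptotes*, Optim. Methods Softw., **25** (2010), 883–893.

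[7] M.A. Gomes-Ruggiero, M. Sachine and S.A. Santos, *Globally convergent modifications to the Method of Moving Asymptotes and the solution of the subproblems using trust regions: theoretical and numerical results*, Research report, State University of Campinas, revised version, December 2010.

[8] D.H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Methods Softw., **13** (2000), 181–201.

[9] W. Li, *Error bounds for piecewise convex quadratic programs and applications*, SIAM J. Control Optim., **33** (1995), 1510–1529.

[10] W.F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program., **147** (2014), 253–276.

[11] J. Qiu, B. Ma, X. Li and A. Milzarek, *A KL-based analysis framework with applications to non-descent optimization methods*, arXiv:2406.02273.

[12] T. Sun, H. Jiang, L. Cheng and W. Zhu, *A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations*, arXiv:1709.04072.

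[13] K. Svanberg, *The method of moving asymptotes – a new method for structural optimization*, Internat. J. Numer. Methods Engrg., **24** (1987), 359–373.

[14] K. Svanberg, *A class of globally convergent optimization methods based on conservative convex separable approximations*, SIAM J. Optim., **12** (2002), 555–573.

[15] J. Xu, G. Li and T.K. Pong, *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods*, arXiv:2610.26263.
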